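# Concentration of social power in undirected influence networks with prejudiced agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of reflected appraisals (Friedkin, 2011), a group discusses a sequence of issues according to the Friedkin–Johnsen model. On each issue, an agent's self-confidence and its attachment to its prejudice both equal the power it had on the previous issue. The theory predicts that, with rare exceptions, a single leader takes control. We analyze this model on arbitrary connected undirected networks of $n$ agents. Every trajectory converges, and for almost every initial condition at most $\lceil n/2\rceil$ agents keep any power. The bound is sharp for each $n\ge4$. However, if all initial powers are positive, a single leader never emerges on an equally weighted regular graph of degree below $n/3$. On large tori, almost every trajectory ends with a number of leaders of order $n$ in dimensions one and two, with two to four leaders in dimension three, and with exactly two in higher dimensions. Convergence and the bound $\lceil n/2\rceil$ each fail on an open set of directed networks.

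## 1. Introduction

A group that works together for a long time changes its own influence network. Members whose views have prevailed become more confident, and the others become more compliant. Friedkin (2011) formalized this mechanism of *reflected appraisal* on the basis of the Friedkin–Johnsen (FJ) model of opinion formation (Friedkin and Johnsen, 1999). Relying on simulation and a laboratory experiment, he predicted that power concentrates, with rare exceptions, in a single leader. Further experiments are reported in (Friedkin et al., 2016).

The same mechanism motivates the time-varying FJ model of Proskurnikov et al. (2017). These authors point out that reflected appraisal frequently drives some self-weights to zero, so that standard consensus criteria do not apply. They take the sequence of networks as given. This leaves open whether the sequence converges, and how many agents lose their self-confidence.

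The rigorous global theory deals with two simplified models. The DeGroot–Friedkin model (Jia et al., 2015; Ye et al., 2018) has no prejudices. On a strongly connected network other than a star, its non-autocratic trajectories converge to one equilibrium, at which everyone has positive power. The model of Tian et al. (2022) keeps the prejudices but freezes the attachments to them; see Remark 2 of that paper. If all agents are prejudiced, its equilibrium is again unique and positive (Tian et al., 2025). Thus neither simplification explains the predicted loss of power. We know of no published convergence theorem for the original model on general undirected networks.

In this paper, we prove such a theorem for all connected undirected networks and describe the limit. For almost every initial condition, all leaders except possibly one can be assigned distinct powerless neighbors. Hence at least $\lfloor n/2\rfloor$ self-weights vanish. For symmetric weights, we relate the number of leaders to the returns of a random walk, and find that the exceptions to the single-leader prediction include all regular graphs of degree below $n/3$. Finally, we show that on directed networks power can circulate forever, or remain stably shared among all agents.

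Our main tools are a cubic Lyapunov function and a rank estimate derived from its Hessian. The function resembles the potentials used for replicator equations (Hofbauer and Sigmund, 1998) and for reweighted least squares (Daubechies et al., 2010). We pass from descent to convergence as in (Absil et al., 2005), and exclude unstable limits as in (Lee et al., 2019).

## 2. Preliminaries and notation

Let $n\ge2$. We write $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones, and put $J=\mathbf 1\mathbf 1^\top$ and $b=\mathbf 1/n$. The Euclidean norm is $|\cdot|$. The submatrix of $A$ with rows in $S$ and columns in $T$ is $A_{ST}$. The symbols $\preceq$ and $\prec$ compare quadratic forms.

The simplex $\{p\ge0:\mathbf 1^\top p=1\}$ is denoted by $\Delta$, and "almost every" refers to Lebesgue measure on it. The support of $p$ is $S(p)=\{i:p_i>0\}$, and $p$ is *positive* if all $p_i>0$.

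A *network* is an irreducible stochastic matrix $C=(c_{ij})$ with zero diagonal. It is *undirected* if $c_{ij}=a_{ij}/d_i$, where $A=(a_{ij})$ is symmetric and non-negative and $d_i=\sum_ja_{ij}$. Agents $i,j$ are then *neighbors* if $a_{ij}>0$. If $C$ itself is symmetric, as for a regular graph with equal weights, we take $A=C$ and $d_i=1$.

For an undirected network, let $D=\operatorname{diag}(d_i)$ and $L=D-A$, and let $Z$ be the pseudoinverse of $L$. The *effective resistance* is $R_{ij}=(e_i-e_j)^\top Z(e_i-e_j)$. Every proper principal submatrix of $L$ is positive definite and has a non-negative inverse. If $\mathbf 1^\top v=0$, and $L_o$ and $\tilde v$ are obtained from $L$ and $v$ by deleting an index $o$, then
$$v^\top Zv=\tilde v^\top L_o^{-1}\tilde v. \tag{1}$$

We use three classical results.

* *Łojasiewicz's inequality* (see Absil et al., 2005). If $f$ is real analytic near $q^*$, then $|f(q)-f(q^*)|^{1-\theta}\le K|\nabla f(q)|$ near $q^*$, for some $K>0$ and $\theta\in(0,1)$.
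* *The center-stable manifold theorem* (Shub, 1987, Theorem III.7). Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than 1. Then this point has a neighborhood $U$ such that the points whose forward orbits stay in $U$ lie on a $C^1$ submanifold of positive codimension.
* *The theorem of Fisher and Fuller* (1958). If all leading principal minors of a real matrix $M$ are positive, then $XM$ has only positive eigenvalues for some positive diagonal matrix $X$.

## 3. The Friedkin model of reflected appraisals

On a single issue, the opinions obey the FJ model
$$x(k+1)=\Lambda Wx(k)+(I-\Lambda)u,$$
where $u$ is the vector of prejudices. If $\Lambda W$ is Schur stable, they converge to $Vu$, where $V=(I-\Lambda W)^{-1}(I-\Lambda)$. The *social power* of agent $i$ is the mean of the $i$th column of $V$.

Let $p\in\Delta$ be the vector of self-appraisals and $P=\operatorname{diag}(p)$. The self-weights are $w_{ii}=p_i$, the susceptibilities satisfy the coupling condition $\lambda_{ii}=1-w_{ii}$, and the remaining weight is distributed according to $C$. On issues $s=0,1,\ldots$, the powers become the next self-appraisals (Friedkin, 2011; Friedkin et al., 2016):
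$$\Lambda(p)=I-P,\qquad W(p)=P+(I-P)C,\qquad p(s+1)=F(p(s)):=V(p(s))^\top b. \tag{2}$$

**Lemma 1.** *For any network, $F$ maps $\Delta$ into itself and extends analytically to a neighborhood of $\Delta$, with analytic dependence on $C$. One has $F_i(p)=p_i\mu_i(p)$, where $\mu_i\ge1/n$ and $\mu$ is the unique solution of*
$$p_j\mu_j+g_j=\frac1n+\sum_ig_ic_{ij}\quad\forall j,\qquad g_i:=(1-p_i)^2\mu_i. \tag{3}$$
*If $p(0)$ is positive and $p(s)\to p$, then $\mu_i(p)\le1$ for all $i$, with equality for $i\in S(p)$.*

In particular, each face of $\Delta$ is invariant and each *autocracy* $e_i$ is an equilibrium. If $p(s)\to p^\infty$, we call the agents in $S(p^\infty)$ *leaders* and denote their number by $\ell$. The other agents are *followers*. In the limit, followers have no self-confidence and their prejudices affect nobody.

## 4. Undirected networks: convergence and the number of leaders

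This section addresses three questions:

* does the distribution of power converge?
* how many agents can keep power?
* when is there a single leader?

### 4.1 Convergence and concentration of power

**Theorem 1.** *On any undirected network, every trajectory of (2) converges to an equilibrium. The function*
$$\Phi(p)=\frac12(p-b)^\top Z(p-b)-\sum_i\frac{(1-p_i)^3}{3d_i}$$
*satisfies $\Phi(F(p))<\Phi(p)$ unless $F(p)=p$.*

The first term of $\Phi$ is the electrical energy of the flow from the whole group to the holders of power. It favors spreading power across the network. The second term is concave and favors concentration.

Equilibria at which everyone has power may exist. For instance, $b$ is an equilibrium whenever $C$ is symmetric. Our main result shows that they are almost never approached.

**Theorem 2.** *On any undirected network, for almost every $p(0)$, all leaders except possibly one can be matched to distinct neighbors who are followers. In particular,*
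$$\ell\le\lceil n/2\rceil.$$
*For each $n\ge4$, there is an undirected network on which equality holds for a set of initial conditions of positive measure.*

On undirected networks, the vanishing of self-weights noted in (Proskurnikov et al., 2017) therefore occurs almost always, and affects at least $\lfloor n/2\rfloor$ agents.

### 4.2 The number of leaders in symmetric networks

**Theorem 3.** *Let the network $C$ be symmetric.*

1. *If $p(0)$ is positive and $p(s)\to e_i$, then $\sum_jc_{ij}^2\le3/n$. In particular, agent $i$ has at least $n/3$ neighbors.*
2. *Suppose that $\sum_{k=0}^{\tau-1}(C^k)_{ii}\ge2+\varepsilon$ for all $i$, where $\tau$ is even and $\varepsilon>0$. Then $\ell\ge\varepsilon n/\tau$ for every positive $p(0)$.*
3. *If $R:=\max_{i,j}R_{ij}<4$, then $\ell\le4/(4-R)$ for almost every $p(0)$.*

For large networks, statements 2 and 3 meet at a threshold.

**Corollary 1.** *Consider symmetric networks with $n\to\infty$ such that, for each $k\ge0$, $(C^k)_{ii}\to r_k$ uniformly in $i$. Let $\Theta=\sum_{k\ge0}r_k\le\infty$.*

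1. *If $\Theta>2$, there is $c>0$ such that $\ell\ge cn$ for all large $n$ and every positive $p(0)$.*
2. *If $\Theta<2$ and $\max_iZ_{ii}\to\Theta$, then $\ell\le2/(2-\Theta)$ for all large $n$ and almost every $p(0)$.*

When the $r_k$ come from a random walk on an infinite graph, $\Theta>2$ means that the walk returns to its starting point with probability greater than $1/2$.

**Example 1.** Consider the nearest-neighbor torus $(\mathbb Z/m\mathbb Z)^\nu$ with equal weights, where $\nu$ is fixed and $m\to\infty$. Here $\Theta$ is the expected number of visits to the origin by the simple random walk on $\mathbb Z^\nu$. It is infinite for $\nu\le2$, and equals $1.516\ldots$ for $\nu=3$ and $1.239\ldots$ for $\nu=4$ (Finch, 2003, Section 5.9). It is the mean of $(1-\nu^{-1}\sum_a\cos\varphi_a)^{-1}$ over independent uniform angles, so it decreases with $\nu$ by Jensen's inequality. For $\nu\ge3$ one has $Z_{ii}\to\Theta$ (Montroll, 1969). Hence, for large $m$ and almost every $p(0)$, we obtain the following.

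| Dimension | Number of leaders |
|---|---|
| $\nu=1,2$ | between $cn$ and $\lceil n/2\rceil$ |
| $\nu=3$ | between 2 and 4 |
| $\nu\ge4$ | exactly 2 |

**Example 2.** Let $\lambda_2$ be the second largest eigenvalue of a symmetric network. By convexity,
$$\frac1{1-\lambda}\le\frac{2-\lambda_2+\lambda}{2(1-\lambda_2)}\qquad\text{for }-1\le\lambda\le\lambda_2.$$
Since $(e_i-e_j)^\top C(e_i-e_j)\le0$, this gives $R\le(2-\lambda_2)/(1-\lambda_2)$. On the complete graph with equal weights, $R<2$, so almost every trajectory ends in autocracy. If instead $\lambda_2<2/5$ and every agent has fewer than $n/3$ neighbors, then $R<8/3$ and almost every trajectory ends with exactly two leaders. For fixed $d$, an equally weighted random $d$-regular graph has $\lambda_2\le2\sqrt{d-1}/d+o(1)$ with probability tending to one (Friedman, 2008). The two-leader conclusion thus holds for it with probability tending to one when $d\ge24$.

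## 5. Directed networks

The restriction to undirected networks cannot be removed from Theorems 1 and 2. Below, sets of networks are open relative to the set of stochastic matrices with zero diagonal.

**Theorem 4.**

1. *For $n=6$, there is a non-empty open set of networks, each of which has a non-empty open set of initial conditions for which*
$$\liminf_{s\to\infty}p_i(s)=0,\qquad\limsup_{s\to\infty}p_i(s)=1,\qquad i=1,2,3.$$
2. *For $n=8$, there is a non-empty open set of networks that have a positive, locally asymptotically stable equilibrium.*

The first statement holds for the following network and all networks close to it.

**Example 3.** There are three agents $i\in\{1,2,3\}$, indexed modulo 3, and each has a companion $i'$. The non-zero weights are
$$c_{i,i+1}=c_{i,i'}=\tfrac12,\qquad c_{i',i}=1.$$
Almost all the power passes from agent 1 to agent 3, then to agent 2, then back to agent 1, and so on. This is a heteroclinic cycle of the type studied by May and Leonard (1975).

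In the equilibria constructed for the second statement, nobody loses all power, although one agent holds most of it.

## 6. Proofs

### 6.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* From any agent, follow a walk in the graph of $C$ until it first meets $S(p)$. This is also a walk in the graph of $W(p)$, and it ends at a prejudiced agent. By Lemma 1 of (Proskurnikov et al., 2017), the existence of such walks is equivalent to Schur stability of $\Lambda W$.

Thus $\mu^\top:=b^\top(I-\Lambda W)^{-1}$ is a rational function of $(p,C)$ without poles for $p\in\Delta$. The Neumann series gives $\mu\ge b$, and $F=P\mu$. The identity
$$I-\Lambda W=P+(I-P)^2(I-C)$$
yields (3). Summing (3) over $j$ gives $\mathbf 1^\top F=1$.

A limit $p$ is a fixed point, so $\mu_i(p)=1$ on $S(p)$. If $\mu_i(p)>1$ for some $i$, then the positive sequence $p_i(s)$ eventually grows geometrically, which is impossible. ∎

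*Proof of Theorem 1.* Write $p^+=F(p)$ and $\delta=p^+-p$, so that $\delta_i=p_i(\mu_i-1)$. Since $I-C^\top=LD^{-1}$, equation (3) reads $LD^{-1}g=b-p^+$. Hence there is a scalar $t=t(p)$ with
$$\big(Z(p^+-b)\big)_i+\frac{(1-p_i)^2\mu_i}{d_i}=t\quad\forall i. \tag{4}$$
Equivalently,
$$\partial_i\Phi(p)-t=-(Z\delta)_i-\frac{(1-p_i)^2(\mu_i-1)}{d_i}. \tag{5}$$
The cubic part of $\Phi$ is concave on $\Delta$, and $\mathbf 1^\top\delta=0$. Therefore
$$\Phi(p^+)-\Phi(p)\le\nabla\Phi(p)^\top\delta+\tfrac12\delta^\top Z\delta=-\tfrac12\delta^\top Z\delta-\sum_i\frac{(1-p_i)^2}{d_i}\,p_i(\mu_i-1)^2 .$$

Put $N^2=\sum_ip_i(\mu_i-1)^2$. Below, $c_1,c_2,c_3$ are positive constants independent of $s$. The terms of $N^2$ with $p_i\le1/2$ are controlled by the last sum. A term with $p_i>1/2$ equals $\delta_i^2/p_i\le2|\delta|^2$, and $Z$ is positive definite on $\mathbf 1^\perp$. It follows that
$$\Phi(p)-\Phi(p^+)\ge c_1N^2. \tag{6}$$
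This proves strict decrease, since $N=0$ only at equilibria.

To prove convergence, put $q_i=\sqrt{p_i}$ and $f(q)=\Phi(q_1^2/|q|^2,\ldots,q_n^2/|q|^2)$. This function is analytic for $q\ne0$. At $|q|=1$ we have $\partial_if=2q_i\big(\partial_i\Phi-\sum_jp_j\partial_j\Phi\big)$. A weighted mean minimizes the weighted squared deviation, so (5) and $|\delta|\le N$ give
$$|\nabla f(q)|\le2\Big(\sum_ip_i(\partial_i\Phi-t)^2\Big)^{1/2}\le c_2N .$$
Also $|q^+-q|^2=\sum_ip_i(\sqrt{\mu_i}-1)^2\le N^2$.

Let $q^*$ be an accumulation point of $q(s)$. Then $\eta_s=f(q(s))-f(q^*)$ decreases to 0. If some $\eta_s=0$, the trajectory is constant from then on by (6). Otherwise, take a ball of radius $\rho$ around $q^*$ in which Łojasiewicz's inequality holds. Whenever $q(s)$ lies in this ball,
$$\eta_s^\theta-\eta_{s+1}^\theta\ge\theta\eta_s^{\theta-1}(\eta_s-\eta_{s+1})\ge\frac{\theta c_1N^2}{Kc_2N}\ge c_3|q(s+1)-q(s)|.$$
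Choose $s_0$ with $|q(s_0)-q^*|+\eta_{s_0}^\theta/c_3<\rho$. By induction, the trajectory stays in the ball after $s_0$, and its remaining length is at most $\eta_{s_0}^\theta/c_3$. Hence it converges. ∎

### 6.2 Proof of Theorem 2

We first derive a second-order condition on typical limits. Put
$$\gamma_i=\frac{2(1-p_i)}{d_i},\qquad\mathcal T(p)=\{v:\mathbf 1^\top v=0,\ v_i=0\text{ for }i\notin S(p)\}.$$

**Lemma 2.** *On an undirected network, for almost every $p(0)$ the limit $p$ satisfies*
$$v^\top Zv\ge\sum_i\gamma_iv_i^2\qquad\forall v\in\mathcal T(p). \tag{7}$$

*Proof.* Regard $F$ as a map of the hyperplane containing $\Delta$, defined near $\Delta$. Let $p\in\Delta$, $v\perp\mathbf 1$ and $w=F'(p)v$. Then $w_i=\mu_iv_i+p_i(\mu'(p)v)_i$, so $w_i=\mu_iv_i$ outside $S(p)$. Differentiating (4) and eliminating $\mu'(p)v$ gives, for some scalar $t'$,
$$(Zw)_i+\beta_iw_i-(\beta_i+\gamma_i)\mu_iv_i=t'\quad(i\in S(p)),\qquad\beta_i:=\frac{(1-p_i)^2}{p_id_i}. \tag{8}$$

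Suppose that $w=0$. Then $v\in\mathcal T(p)$, which already gives $v=0$ if $p$ is a vertex. Otherwise $\beta_i+\gamma_i>0$, and (8) shows that all $v_i$ with $i\in S(p)$ have the same sign. Again $v=0$. Thus $F$ is a local diffeomorphism at every point of $\Delta$, and preimages in $\Delta$ of null sets are null.

Now let $p$ be an equilibrium with at least two positive entries. The space $\mathcal T(p)$ is invariant under $F'(p)$. By (8), the eigenvalues of the restriction are the critical values on $\mathcal T(p)$ of the Rayleigh quotient
$$\frac{\sum_{i\in S(p)}(\beta_i+\gamma_i)v_i^2}{v^\top Zv+\sum_{i\in S(p)}\beta_iv_i^2}. \tag{9}$$
The remaining eigenvalues of $F'(p)$ are the numbers $\mu_i(p)$ with $i\notin S(p)$.

If (7) fails, some eigenvalue exceeds 1. Then $p$ has a neighborhood in which only a null set of points stays forever. Countably many such neighborhoods cover all equilibria violating (7). A trajectory converging to one of these equilibria eventually stays in one of the neighborhoods. Its initial point therefore belongs to a countable union of iterated preimages of null sets. ∎

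*The matching.* Let $p$ satisfy (7) and have at least two positive entries. Choose $o$ with $p_o=\max_ip_i$. Let $S=S(p)\setminus\{o\}$, let $T$ be the set of followers, and put $\Gamma=\operatorname{diag}(\gamma_i)_{i\in S}$. By (1) and (7),
$$(L_o^{-1})_{SS}\succeq\Gamma+\gamma_oJ. \tag{10}$$
The inverse of the left side is the Schur complement $L_{SS}-Q$, where
$$Q=A_{ST}L_{TT}^{-1}A_{TS}$$
has non-negative entries, and $Q=0$ if $T$ is empty. We shall prove that $Q$ is non-singular.

Define
$$M=\Gamma^{1/2}Q\Gamma^{1/2},\qquad E=I-\Gamma^{1/2}(L_{SS}-Q)\Gamma^{1/2}.$$
By (10), $0\preceq E\prec I$. Since $L_{ii}=d_i$ and $L_{ij}\le0$ for $i\ne j$,
$$h_i:=M_{ii}=1-2p_i+E_{ii},\qquad0\le M_{ij}\le E_{ij}\quad(i\ne j). \tag{11}$$
Each $h_i$ is positive. This is clear if $p_i<1/2$. Otherwise $p_i=p_o=1/2$ and $S=\{i\}$, and the term $\gamma_o>0$ in (10) gives $E_{ii}>0$.

Let $H=\operatorname{diag}(h_i)$. We claim that
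$$E\prec2H. \tag{12}$$
If $h_i<1$, then $1-h_i\le2p_i$ and $E_{ii}/h_i=1-(1-2p_i)/h_i\le2p_i$. Hence $\kappa_i:=\max(h_i^{-1}-1,0)$ satisfies $\kappa_iE_{ii}\le4p_i^2$ for every $i\in S$. We have $H^{-1}\preceq I+\operatorname{diag}(\kappa_i)$, and the largest eigenvalue of a positive semidefinite matrix is at most its trace. Consequently,
$$\lambda_{\max}\big(E^{1/2}H^{-1}E^{1/2}\big)\le\lambda_{\max}(E)+\sum_{i\in S}\kappa_iE_{ii}<1+4\sum_{i\in S}p_i^2\le1+4p_o(1-p_o)\le2 .$$
The matrix $H^{-1/2}EH^{-1/2}$ has the same eigenvalues as $E^{1/2}H^{-1}E^{1/2}$, which proves (12).

Take $z\ne0$. Write $z=z_+-z_-$, where $z_\pm\ge0$ have disjoint supports, and put $\bar z=z_++z_-$. By (12) and $E\succeq0$,
$$4z_+^\top Ez_-=\bar z^\top E\bar z-z^\top Ez<2z^\top Hz .$$
Together with (11), this gives
$$z^\top Mz\ge z^\top Hz-2z_+^\top Ez_->0 .$$
So $Q$ is non-singular, and $A_{ST}$ has rank $|S|$. A non-zero term in the expansion of a non-zero $|S|\times|S|$ minor of $A_{ST}$ matches the agents of $S$ to distinct neighbors in $T$. In particular $\ell-1\le n-\ell$, that is, $\ell\le\lceil n/2\rceil$.

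*Sharpness for even $n$.* Split the agents into pairs. Put $a_{ij}=1$ within a pair and $a_{ij}=\varepsilon=n^{-2}$ between pairs. Let $p(0)$ be positive, and suppose that both members $j,j'$ of some pair become followers. Adding their equations (3) at the limit gives
$$(\mu_j+\mu_{j'})\,\frac{(n-2)\varepsilon}{1+(n-2)\varepsilon}\ge\frac2n .$$
This contradicts $\mu_j,\mu_{j'}\le1$. Hence each pair contains a leader.

*Sharpness for $n=2m+1\ge5$.* Take the tree with weights $a_{0i}=\varepsilon$ and $a_{ii'}=1$ for $i=1,\ldots,m$. Let $p_0=1-y$, $p_i=y/m$ and $p_{i'}=0$, where $y>0$ is small. Define $\varepsilon$ and $\mu_{i'}$ by
$$1-y+y^2=\frac1n+\frac{m\varepsilon}{1+\varepsilon}\Big(1-\frac ym\Big)^2,\qquad\mu_{i'}=\frac1n+\frac{(1-y/m)^2}{1+\varepsilon}.$$
These are equations (3) for agents $0$ and $i'$ with $\mu_0=\mu_i=1$. The other equations follow by summation and symmetry, so $p$ is an equilibrium.

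As $y\to0$, we have $\varepsilon\to2/(n-2)<1$ and $\mu_{i'}\to1-1/n$. For small $y$ and non-zero $v\in\mathcal T(p)$,
$$\sum_j\gamma_jv_j^2\le\Big(\frac2{1+\varepsilon}+\frac{2y}\varepsilon\Big)\sum_{i=1}^mv_i^2<\frac1\varepsilon\sum_{i=1}^mv_i^2=v^\top Zv .$$
By (9) and $\mu_{i'}<1$, all eigenvalues of $F'(p)$ lie in $(0,1)$. Thus $p$ attracts a neighborhood, and it has $m+1$ leaders. ∎

### 6.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $p$ be the limit of a positive trajectory. Since $Zb=0$, equation (4) becomes $(Zp)_i+(1-p_i)^2\mu_i=t$. Averaging over $i$ and using $\mu_i\le1$ gives $t\le1-1/n$. Averaging with the weights $p_i$ then gives
$$p^\top Zp\le1-\frac1n-\sum_ip_i(1-p_i)^2\le2|p|^2. \tag{13}$$

For even $\tau$ and $-1\le\lambda<1$,
$$\frac1{1-\lambda}-\sum_{k<\tau}\lambda^k=\frac{\lambda^\tau}{1-\lambda}\ge\frac{\lambda^\tau}2 .$$
By the spectral theorem,
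$$N_\tau:=Z-\sum_{k<\tau}C^k+\frac\tau nJ\ \succeq\ \frac12\Big(C^\tau-\frac1nJ\Big)\ \succeq\ 0. \tag{14}$$

If $p=e_i$, then $Z_{ii}\le1-1/n$ by (13). The $i$th diagonal entry of (14) with $\tau=2$ now gives $\sum_jc_{ij}^2\le3/n$. The bound on the number of neighbors follows from the Cauchy–Schwarz inequality. This proves statement 1.

Under the assumption of statement 2, relations (13), (14) and the non-negativity of $C^k$ give
$$2|p|^2\ge(2+\varepsilon)|p|^2-\tau/n .$$
Hence $\ell\ge|p|^{-2}\ge\varepsilon n/\tau$.

For statement 3, let $p$ satisfy (7). The case $\ell=1$ is trivial. Otherwise, the two weakest leaders $i,j$ have $p_i+p_j\le2/\ell$. Taking $v=e_i-e_j$ in (7) yields $R\ge4-2(p_i+p_j)\ge4-4/\ell$. ∎

*Proof of Corollary 1.* Let $\Theta_\tau=\sum_{k<\tau}r_k$. If $\Theta>2$, choose an even $\tau$ with $\Theta_\tau>2$ and apply statement 2 of Theorem 3.

In the second case, the non-negativity of $C^k$ and $N_\tau\succeq0$ give
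$$R\le2\max_i\sum_{k<\tau}(C^k)_{ii}+4\max_i(N_\tau)_{ii}.$$
The right side tends to $2\Theta_\tau+4(\Theta-\Theta_\tau)$ as $n\to\infty$. Letting $\tau\to\infty$, we get $\limsup R\le2\Theta$. The claim follows from statement 3, because $\ell$ is an integer. ∎

### 6.4 Proof of Theorem 4

*Proof of statement 1.* Consider Example 3. When the companions have no power, (3) reduces to
$$(1+p_i^2)\mu_i=\tfrac23+(1-p_{i-1})^2\mu_{i-1},\qquad\mu_{i'}=\tfrac16+\tfrac12(1-p_i)^2\mu_i .$$
At $e_1$ this gives $(\mu_1,\mu_2,\mu_3)=(1,\frac23,\frac43)$ and $(\mu_{1'},\mu_{2'},\mu_{3'})=(\frac16,\frac12,\frac56)$.

On the segment $[e_1,e_3]$ we have $(1+p_1^2)\mu_1=\frac23+p_1^2\mu_3$ and $p_1\mu_1+p_3\mu_3=1$. These equations exclude $\mu_1=\mu_3$. By continuity and symmetry:

* (a) $\mu_{i-1}>\mu_i$ on each closed segment $[e_i,e_{i-1}]$;
* (b) $\mu_1\mu_2\mu_3$, $\mu_{1'}$, $\mu_{2'}$ and $\mu_{3'}$ are less than 1 at $e_1,e_2,e_3$.

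Both properties persist under small changes of $C$, and we use only them and Lemma 1.

Let $U=\max(p_1p_2p_3,\,p_{1'},\,p_{2'},\,p_{3'})$. The set $\Sigma=\{U=0\}$ is the union of the three segments. At each step, each of the four arguments of $U$ is multiplied by the corresponding factor from (b). By (a), the ratio $p_{i-1}/p_i$ grows at a uniform geometric rate on the open segment $(e_i,e_{i-1})$. So trajectories in $\Sigma$ spend a uniformly bounded number of steps outside any fixed neighborhoods of the vertices.

Hence, for some $s_1$, the product of each factor over $s_1$ steps is less than $1/2$ on $\Sigma$. By compactness, the same holds on $\{U<\eta\}$ for some $\eta>0$. It follows that $U(p(s))\to0$ whenever $U(p(0))<\eta$.

Take a positive $p(0)$ in this set. The set $\Omega\subseteq\Sigma$ of accumulation points is closed and forward invariant, so it contains a vertex, say $e_1$. In a small box $\{p_j\le\zeta\ \forall j\ne1\}$, the factor $\mu_3$ exceeds a constant greater than 1, while $\mu_j<1$ for $j\ne1,3$. After each close approach to $e_1$, the trajectory therefore leaves the box with $\zeta<p_3\le\zeta\max\mu_3<1$, and the coordinates $j\ne1,3$ have not increased.

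Thus $\Omega$ meets the open segment $(e_1,e_3)$, and by (a) it contains $e_3$. Repeating the argument gives $e_2\in\Omega$. ∎

For statement 2 we need an auxiliary matrix. Let $\mathcal A$ be the affine space of real $7\times7$ matrices with zero diagonal and all column sums equal to $7/8$. Let $Y_k$ be the diagonal matrix whose first $k$ diagonal entries are $1/2$ and whose other diagonal entries are 1. Put $\chi_k(B)=\det(Y_k-B)$. If $G=(I-B)^{-1}$ exists, then the $k$th leading principal minor of $G-2I$ equals
$$(-2)^k\chi_k(B)/\det(I-B). \tag{15}$$

**Lemma 3.** *There is $B\in\mathcal A$ with positive off-diagonal entries and row sums less than 1 such that $(-1)^k\chi_k(B)>0$ for $k=1,\ldots,7$.*

*Proof.* We start from a symmetric matrix and perturb it three times. Each perturbation is small enough to preserve all strict inequalities already obtained.

By the intermediate value theorem, there is $\alpha\in(0,1/100)$ such that $\omega=5/7-3\alpha$ satisfies $\omega^2=(1+\alpha)(1/2+\alpha)$. Let the off-diagonal entries of $B$ be $\alpha$ within the group $\{1,2,6,7\}$, $37/112$ within the group $\{3,4,5\}$, and $3/56$ between the groups. Then add $\omega$ to the entries $(1,6)$, $(6,1)$, $(2,7)$ and $(7,2)$. All row and column sums equal $7/8$. Put
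$$r=(1,-1,0,0,0,\rho,-\rho)^\top,\quad\rho=\frac{\omega}{1+\alpha},\qquad v=(3,3,-4,-4,-4,3,3)^\top .$$
Direct multiplication gives $Br=Y_2r$ and $Bv=v/2$. The other eigenvalues of $B$ are $7/8$, $\omega-\alpha>1/2$, $-\omega-\alpha$ (twice) and $-37/112$ (twice).

It follows that $\chi_7=0$ and that $\operatorname{adj}(Y_7-B)$ is a positive multiple of $vv^\top$. Hence $\chi_6=\chi_7+\frac12\operatorname{adj}(Y_7-B)_{77}>0$. Also $(I-B)r=(e_1-e_2)/2$, so $G_{11}=2+G_{12}>2$. By (15), $\chi_1<0$.

Consider the affine space $\mathcal B=\{B\in\mathcal A:Br=Y_2r\}$. Since $r_3=r_4=r_5=0$, the functions $\chi_2,\ldots,\chi_5$ vanish on it.

First, add a small positive multiple of $(e_4-e_1)e_3^\top$ to $B$. This keeps $B$ in $\mathcal B$. It makes $\chi_7<0$, because $(v_4-v_1)v_3>0$.

Second, for $2\le k\le5$, let $\pi_k(B)$ be the minor of $Y_k-B$ obtained by deleting row $k$ and column 1. This polynomial is not identically zero on $\mathcal B$. To see this, construct a matrix whose $k$th column is $\frac78e_1$ and whose other columns $j\ge2$ are supported on rows 1 and $k$, with sums $7/8$. Choose its $(1,6)$ entry so that $\sum_{j\ge2}b_{1j}r_j=1/2$, and define its first column by $Br=Y_2r$. That column has first entry 0 and sum $7/8$, so the matrix lies in $\mathcal B$. For this matrix,
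$$\pi_k=\pm\tfrac78\prod_{i\ne1,k}(Y_k)_{ii}\ne0 .$$
Therefore a small perturbation of our matrix $B$ within $\mathcal B$ makes $\pi_2,\ldots,\pi_5$ all non-zero.

Now, for $2\le k\le5$, the matrix $Y_k-B$ has rank 6 and $\operatorname{adj}(Y_k-B)=r\psi_k^\top$. Here $\psi_k^\top(Y_k-B)=0$, and the $k$th entry of $\psi_k$ is $\pm\pi_k\ne0$. The last non-zero entry of the row $\psi_k^\top(I-B)=\psi_k^\top(I-Y_k)$ is in position $k$. For $\mathbf 1^\top(I-B)=\mathbf 1^\top/8$ it is in position 7. Hence $\psi_2,\ldots,\psi_5,\mathbf 1$ are linearly independent.

The derivative of $\chi_k$ in a direction $\dot B$ is $-\psi_k^\top\dot Br$. Directions along $\mathcal A$ that are supported on the first two columns make $\dot Br$ an arbitrary vector with zero sum. So the map $(\chi_2,\ldots,\chi_5):\mathcal A\to\mathbb R^4$ is a submersion at $B$, where it vanishes. A third small perturbation gives these four functions the required signs. ∎

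*Proof of statement 2.* Take $B$ from Lemma 3 and let $G=(I-B)^{-1}$. Since $\det(I-B)>0$, formula (15) shows that all leading principal minors of $G^\top-2I$ are positive. By the Fisher–Fuller theorem, there is $X=\operatorname{diag}(\xi_j)$ with $\xi_j>0$ such that $X(G^\top-2I)$ has only positive eigenvalues.

For small $\varepsilon>0$, put $p_j=\varepsilon\xi_j$ for $j\le7$ and $p_8=1-\varepsilon\sum_j\xi_j$. Define a network by
$$c_{ij}=\sigma_jb_{ij},\qquad c_{8j}=\tfrac17,\qquad c_{i8}=1-\sum_{j\le7}c_{ij}\qquad(i,j\le7),$$
where $\sigma_j$ is chosen so that the $j$th equation (3) holds with $\mu=\mathbf 1$. The column sums of $B$ are $7/8$, so $\sigma_j=1+O(\varepsilon)$ and all off-diagonal weights are positive. The eighth equation follows by summation. Thus $p$ is a positive equilibrium.

In the coordinates $p_1,\ldots,p_7$ we have $F'(p)=I+\varepsilon X\mu'(p)$. At $\varepsilon=0$, differentiating (3) gives
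$$dp+(I-B^\top)(d\mu-2\,dp)=0,$$
that is, $\mu'=2I-G^\top$. By continuity,
$$F'(p)=I-\varepsilon X(G^\top-2I)+o(\varepsilon).$$
This matrix is Schur stable for small $\varepsilon$. By the implicit function theorem, the stable positive equilibrium persists under small changes of $C$. ∎

## 7. Conclusions

On every connected undirected network, Friedkin's reflected appraisal process converges, and for almost every initial condition it deprives at least $\lfloor n/2\rfloor$ agents of all power. It need not select a single leader. For large symmetric networks under the assumptions of Corollary 1, the number of leaders is bounded or proportional to $n$ according to whether $\Theta$ is below or above 2. On directed networks, both convergence and the loss of power can fail.

We have not treated the critical case $\Theta=2$, which includes cubic graphs of large girth. Another open case is the version of the model in which appraisals are updated after every exchange of opinions on a single issue.

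## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2), 531–547.

Daubechies, I., DeVore, R., Fornasier, M., and Güntürk, C.S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 63(1), 1–38.

Finch, S.R. (2003). *Mathematical Constants*. Cambridge University Press.

Fisher, M.E. and Fuller, A.T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54, 417–425.

Friedkin, N.E. (2011). A formal theory of reflected appraisals in the evolution of power. *Administrative Science Quarterly*, 56(4), 501–529.

Friedkin, N.E., Jia, P., and Bullo, F. (2016). A theory of the evolution of social power: Natural trajectories of interpersonal influence systems along issue sequences. *Sociological Science*, 3, 444–472.

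Friedkin, N.E. and Johnsen, E.C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195(910).

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Jia, P., MirTabatabaei, A., Friedkin, N.E., and Bullo, F. (2015). Opinion dynamics and the evolution of social power in influence networks. *SIAM Review*, 57(3), 367–397.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 311–337.

May, R.M. and Leonard, W.J. (1975). Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29(2), 243–253.

Montroll, E.W. (1969). Random walks on lattices. III. *J. Math. Phys.*, 10(4), 753–765.

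Proskurnikov, A.V., Tempo, R., Cao, M., and Friedkin, N.E. (2017). Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Tian, Y., Fontan, A., Kawano, Y., Zhang, W., Kashima, K., and Johansson, K.H. (2025). Dynamical models for distributed social power perception in Friedkin–Johnsen influence networks. arXiv:2506.01169.

Tian, Y., Jia, P., MirTabatabaei, A., Wang, L., Friedkin, N.E., and Bullo, F. (2022). Social power evolution in influence networks with stubborn individuals. *IEEE Trans. Autom. Control*, 67(2), 574–588.

Ye, M., Liu, J., Anderson, B.D.O., Yu, C., and Başar, T. (2018). Evolution of social power in social networks with dynamic topology. *IEEE Trans. Autom. Control*, 63(11), 3793–3808.
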